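\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage,microtype,booktabs,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mus}{\mu^\star}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{High-Dimensional Robust Mean Estimation\\ in Polylogarithmically Many Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly first-order methods estimate a $d$-dimensional mean when an $\eps$-fraction of the $N$ samples is adversarial. Cheng, Diakonikolas, Ge and Soltanolkotabi proved that projected sub-gradient descent on a non-convex reweighting objective reaches error $O(\eps\sqrt{\log(1/\eps)})$ on Gaussian data in $\widetilde O(N^2d^4)$ iterations. They asked whether a first-order method can converge linearly. Later analyses of their formulation lowered the polynomial, but all of them give sublinear rates and iteration bounds at least linear in $d$.

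We show that mirror descent with the binary entropy, applied to a trace-power smoothing of the objective, converges linearly down to the statistical error. It needs $O(\log^2(d/\eps))$ iterations, each using one run of the power method. We also show that the original Euclidean method, with a constant step size and any initialization, needs only $O(1+d/\log(1/\eps))$ iterations. For small $\eps$ this bound is tight, for every step-size sequence, in the worst case over the approximate eigenvectors that the method allows. Both upper bounds hold for all $\eps$ bounded away from $1/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A small number of corrupted records can move the empirical mean of a dataset arbitrarily far. In high dimensions the damage is hard to undo, because points that look typical one at a time can collude to shift the mean by an amount that grows with the dimension. We use the standard model for such corruptions.

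\begin{definition}[Strong Contamination Model]
An \emph{$\eps$-corrupted} sample of size $N$ from a distribution $D$ is obtained by drawing $N$ independent points from $D$ and letting an adversary, who sees all of them, overwrite at most $\eps N$.
\end{definition}

The first efficient high-dimensional estimators are due to \cite{DKKLMS16,LRV16}. For $D=\NN(\mus,I)$, the algorithms of \cite{DKKLMS16} have error $O(\eps\sqrt{\log(1/\eps)})$ in every dimension. These algorithms were designed specifically for the problem. Cheng, Diakonikolas, Ge and Soltanolkotabi \cite{CDGS20} then showed that a generic method achieves the same error: gradient descent on the spectral norm of a weighted covariance matrix. Their iteration bound is a large polynomial. They left faster rates for gradient descent or other first-order methods as an open problem, and named linear convergence as the goal. This is the question we address:
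\begin{quote}\it
Can a first-order method on a fixed non-convex objective solve robust mean estimation at a linear rate, in polylogarithmically many steps?
\end{quote}
We show that it can, and we also determine the rate of the original method.

\subsection{Overview of Results and Contributions}

For a probability vector $w$ on the samples $X_1,\dots,X_N$, let $\mu_w=\sum_i w_iX_i$ and $\Sigma_w=\sum_i w_i(X_i-\mu_w)(X_i-\mu_w)^\top$. The formulation of \cite{CDGS20} is
\begin{equation}\label{eq:problem}
\min\ \norm{\Sigma_w}\quad\text{subject to}\quad
w\in\Delta_{N,\alpha}:=\Big\{w\in\R^N:\ \sum_i w_i=1,\ \ 0\le w_i\le \frac1{(1-\alpha)N}\Big\},
\end{equation}
with $\alpha=2\eps$ and $\eps$ small. We allow any $\eps\le\eps_1$, where $\eps_1<1/3$ is fixed, and take $\alpha=\min(2\eps,1/3)$. Constants in this section depend only on $\eps_1$.

In the next two theorems the input is an $\eps$-corrupted sample from $\NN(\mus,I)$ of size $N\ge C(d+\ln(1/\tau))/\eps^2$, and the conclusions hold with probability $1-\tau$. As in \cite{CDGS20}, a preprocessing step first deals with points far from the coordinate-wise median.

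Our main result keeps the feasible set of \eqref{eq:problem} and smooths the objective to
\[
f_p(w)=\frac1p\ln\tr\big((\Sigma_w-I)^p\big),\qquad p\text{ odd and of logarithmic size}.
\]
We run mirror descent with a constant step size and the binary entropy as mirror map. The gradient may be estimated from a single random power-method vector.

\begin{theorem}\label{thm:main}
Let $\ell=\ln(d/(\eps\tau))$. After $O(\ell^2)$ iterations, each taking time $O(Nd\ell)$, mirror descent (Algorithm~\ref{alg:md}) outputs $w\in\Delta_{N,\alpha}$ with $\norm{\mu_w-\mus}=O(\eps\sqrt{\log(1/\eps)})$.
\end{theorem}

Behind this bound is a linear rate (Theorem~\ref{thm:md}). With exact gradients, the iterates satisfy
\[
\norm{\Sigma_{w_t}-I}\le \eps^{-O(1)}\,e^{-\Omega(t/\log(2d))}\,\norm{\Sigma_{w_0}-I}
\]
until the left side first reaches the statistical level $O(\eps\log(1/\eps))$.

Our second result is about the algorithm of \cite{CDGS20} itself. We change only its step size.

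\begin{theorem}\label{thm:main-pgd}
From any initial point, $T$ iterations of projected sub-gradient descent on \eqref{eq:problem} (Algorithm~\ref{alg:pgd}) output $w$ with
\[
\norm{\mu_w-\mus}=O\big(\eps\sqrt{\log(1/\eps)}+\eps\sqrt{d/T}\big).
\]
Thus $O(1+d/\log(1/\eps))$ iterations give error $O(\eps\sqrt{\log(1/\eps)})$. The same holds for projected gradient descent on the softmax objective of \cite{CDGS20}.
\end{theorem}

The sub-gradient method of \cite{CDGS20} may use any unit vector $u$ with $u^\top\Sigma_wu\ge(1-\eps)\norm{\Sigma_w}$. For the method so specified, the term $\eps\sqrt{d/T}$ is unavoidable.

\begin{theorem}\label{thm:lower}
Let $\eps$ be below a small absolute constant, $N\ge Cd/\eps^2$ and $1\le T\le d/2$. There is an adversary, placing all outliers within distance $\sqrt d$ of $\mus$, with the following property. For every fixed sequence of step sizes, with probability $1-O(e^{-d})$, some run of projected sub-gradient descent from the uniform weights, using $(1-\eps)$-approximate top eigenvectors, satisfies
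\[
\norm{\mu_{w_t}-\mus}\ge\tfrac1{50}\min\big(\eps\sqrt{d/T},\sqrt\eps\big)\qquad\text{for all }t\le T.
\]
\end{theorem}

So for small $\eps$, the worst-case iteration complexity of that method is $\Theta(1+d/\log(1/\eps))$.

\subsection{Related Work}

Table~\ref{tab:compare} lists the known bounds for first-order methods on the capped simplex. Zhu, Jiao and Steinhardt \cite{ZJS20} and Hopkins, Li and Zhang \cite{HLZ20} sharpened \cite{CDGS20} by regret analysis. The former also proved that $1/3$ is the exact threshold below which all stationary points are good. The latter also gave a multiplicative-weights method that approximates the optimum within a constant factor in $O(d)$ iterations, which yields error $O(\sqrt\eps)$. A shorter proof that stationary points are good appears in \cite{CDGGKS22}.

The most recent analysis is by Oliveira, Rico and Thompson \cite{ORT26}. With $M_X=\max_i\norm{X_i}$, their optimization error is $M_X\eps^{3/4}T^{-1/4}$ for both Euclidean and entropic steps. They obtain a rate $T^{-1/2}$ with a data-dependent mirror map that requires a quadratic program per step, and with a constant of order $M_X^2\sqrt N$ for fixed $\eps$. They also prove sharp statistical rates under moment assumptions, which we do not study. For a fixed center, Zhang and Singer \cite{ZS26} bound the objective gap of a primal-dual method at a rate $T^{-1/2}$, scaled by the squared diameter.

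\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Reference & Method & Iterations\\
\midrule
\cite{CDGS20} & projected sub-gradient descent & $\widetilde O(N^2d^4)$\\
\cite{CDGS20} & projected gradient descent, softmax & $\widetilde O(Nd^3/\eps)$\\
\cite{HLZ20} & projected sub-gradient descent & $Nd^2\cdot\mathrm{poly}(1/\eps)$\\
\cite{ORT26} & Euclidean or entropic mirror descent & $\widetilde O(d^2/\eps)$\\
\cite{ZJS20} & projected low-regret update & $\widetilde O(d/\eps^2)$\\
\midrule
Theorem~\ref{thm:main-pgd} & projected (sub-)gradient descent & $O(1+d/\log(1/\eps))$\\
Theorem~\ref{thm:main} & binary-entropy mirror descent & $O(\log^2(d/\eps))$\\
\bottomrule
\end{tabular}
\caption{Iteration bounds. The entry for \cite{ORT26} is their rate evaluated at $M_X^2=\widetilde O(d)$.}
\label{tab:compare}
\end{table}

Nearly-linear running time is already known through SDP solvers and filters \cite{CDG19,DHL19,DKKLT21,DKPP22}. Our contribution is the convergence rate of a generic method, and we borrow several tools from that literature. Trace-power potentials are used for filtering in \cite{DKKLT21,DKPP22}, and scores from one random power iteration in \cite{DKPP23}. Inequality \eqref{eq:jensen} below adapts \cite[Lemma~7]{JLT20} to indefinite matrices.

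These filter analyses rely on weights that never increase. A method constrained to $\Delta_{N,\alpha}$ must put back all the mass it removes, and some of it returns to outliers. Controlling this mass is the main issue in our proofs. We read each update both as a descent step and as a mirror step, an idea that comes from width-independent packing solvers \cite{AO15,ALO16}.

\subsection{Roadmap}

Section~\ref{sec:prelims} states our deterministic assumption on the data, and Section~\ref{sec:struc} derives matrix inequalities from it. Sections~\ref{sec:md} and~\ref{sec:pgd} prove Theorems~\ref{thm:main} and~\ref{thm:main-pgd}. Section~\ref{sec:disc} lists open questions. Appendix~\ref{app:gauss} verifies the assumption for Gaussians, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries and Background}\label{sec:prelims}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_p$ for the Schatten $p$-norm of a matrix, and $A\bullet A'=\tr(AA')$ for symmetric matrices. The positive part of a symmetric matrix or a number is $(\cdot)_+$. For $J\subseteq[N]$, let $w_J=\sum_{i\in J}w_i$. Running times count arithmetic operations, including evaluations of $\exp$ and $\ln$.

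\paragraph{Framework.}
Fix $0<\alpha\le1/3$, a margin $0<\nu\le1/2$, and a known reference variance $s\ge0$. For Gaussians, $s=1$. Let $N'=(1-\alpha)N$. From now on, constants $C,c,C_1,\dots$ are positive and depend only on $\nu$. We measure progress by
\[
h(w)=\norm{\Sigma_w-sI}.
\]
Writing $\Sigma_w=\sum_iw_iX_iX_i^\top-\mu_w\mu_w^\top$, we have for every fixed symmetric matrix $U$
\begin{equation}\label{eq:grad}
\frac{\partial}{\partial w_i}(U\bullet\Sigma_w)=(X_i-\mu_w)^\top U(X_i-\mu_w)-\mu_w^\top U\mu_w .
\end{equation}
The last term does not depend on $i$. It has no effect on a step that preserves $\sum_iw_i$, so we omit it from all gradients.

\paragraph{Background on Robust Mean Estimation.}
We use a form of the usual stability condition \cite{DKKLMS16,DK19}. Put $y_i=X_i-\mus$.

\begin{definition}[Stable input]\label{def:stable}
Let $\kappa>0$ and $\kappa\ge\alpha s$. The input is \emph{$\kappa$-stable} if $[N]$ splits into inliers $G$ and outliers $B$, with $|B|\le(1-\nu)\alpha N$, such that
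\[
\Big\|\frac1N\sum_{i\in G}y_i\Big\|^2\le\alpha\kappa,\qquad
\Big\|\frac1N\sum_{i\in G}y_iy_i^\top-sI\Big\|\le\kappa,\qquad
\frac1N\sum_{i\in G}r_iy_iy_i^\top\preceq\kappa I .
\]
The last inequality is required for every \emph{light} vector $r$, meaning $r\in[0,1]^G$ with $\sum_ir_i\le\alpha N$.
\end{definition}

In the Gaussian setting we take $\nu=\min(1/4,(1-3\eps_1)/2)$, so that $\eps\le(1-2\nu)\alpha$. Let $R_0=3\sqrt{d+\ln(2/(\nu\alpha))}$. The preprocessing step computes the coordinate-wise median and moves to it every point at distance more than $2R_0$ from it. The resulting input has diameter at most $R=4R_0$. The following standard fact is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
If $N\ge C(d+\ln(1/\tau))/\eps^2$, then with probability $1-\tau/2$ an $\eps$-corrupted sample from $\NN(\mus,I)$ is $\kappa$-stable with $s=1$ and $\kappa=O(\eps\log(1/\eps))$, both before and after preprocessing.
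\end{lemma}

\begin{remark}[Distributional Assumptions]\em
Theorems~\ref{thm:md} and~\ref{thm:pgd} assume only stability, and neither algorithm needs to know $\kappa$. For example, if the inliers have empirical mean $\mus$ and empirical covariance at most $\kappa I$, the input is $\kappa$-stable with $s=0$. We then obtain error $O(\sqrt{\alpha\kappa})$ without knowing the scale of the data.
\end{remark}

\section{Structural Result: The Outliers Dominate Every Light Set of Inliers}\label{sec:struc}

For $w\in\Delta_{N,\alpha}$, write $x_i=X_i-\mu_w$ and $m=\mu_w-\mus$. We split the excess covariance as
\[
A:=\Sigma_w-sI=P+M,\qquad P=\sum_{i\in G}w_ix_ix_i^\top-sI,\qquad M=\sum_{i\in B}w_ix_ix_i^\top .
\]
The next lemma is a matrix form of the landscape estimates in \cite{CDGS20,ZJS20}. The first bound in (c) is the usual spectral certificate \cite{DKKLMS16}. Part (d) says that, up to $O(\kappa)$ and in all directions at once, a light set of inliers carries less variance than the outliers.

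\begin{lemma}\label{lem:struc}
For a $\kappa$-stable input and every $w\in\Delta_{N,\alpha}$:
\begin{enumerate}
\item[(a)] $\norm{\sum_Gw_iy_i}^2\le9\alpha\kappa$ and $\norm{\sum_Gw_iy_iy_i^\top-sI}\le5\kappa$.
\item[(b)] $-11\kappa I\preceq P\preceq M+5\kappa I$. Hence $M-11\kappa I\preceq A\preceq2M+5\kappa I$.
\item[(c)] $\norm m^2\le C_1\alpha(h(w)+\kappa)$, and $(1+\frac\nu4)\frac{\alpha}{1-\alpha}\,mm^\top\preceq(1-\frac\nu4)M+C_1\kappa I$.
\item[(d)] $\frac1{N'}\sum_Gr_ix_ix_i^\top\preceq(1-\frac\nu4)M+C_1\kappa I$ for every light $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\alpha=\alpha/(1-\alpha)\le1/2$. Then $N/N'=1+\bar\alpha\le3/2$, $w_B\le(1-\nu)\bar\alpha$ and $w_G\ge1/2$.

(a) On $G$ we have $w_i=(1-r_i)/N'$ for a light $r$. By Cauchy--Schwarz, $\norm{\frac1N\sum_Gr_iy_i}^2\le\alpha\kappa$. So $\bar y:=\sum_Gw_iy_i$ has norm at most $3\sqrt{\alpha\kappa}$. Likewise, the second norm is at most $\bar\alpha s+3\kappa\le5\kappa$.

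(b) Let $\bar x=\sum_Bw_ix_i$. Since $\sum_iw_ix_i=0$, we have $w_Gm=\bar x+\bar y$. Expanding $x_i=y_i-m$ gives
\[
P=\Big(\sum_Gw_iy_iy_i^\top-sI\Big)+\frac{\bar x\bar x^\top-\bar y\bar y^\top}{w_G}.
\]
By Cauchy--Schwarz, $\bar x\bar x^\top\preceq w_BM\preceq w_GM$. Also $\norm{\bar y}^2/w_G\le18\alpha\kappa\le6\kappa$. Now apply (a).

(c) We use $(a+b)(a+b)^\top\preceq(1+t)aa^\top+(1+1/t)bb^\top$ for $t>0$. With $t=\nu/2$,
\[
mm^\top\preceq4(1+\tfrac\nu2)w_BM+C\alpha\kappa I\preceq4\bar\alpha(1-\tfrac\nu2)M+C\alpha\kappa I .
\]
The first claim follows because $\norm M\le h(w)+11\kappa$. For the second, multiply by $(1+\nu/4)\bar\alpha$ and use $4\bar\alpha^2\le1$.

(d) The same inequality with $t=\nu/4$ gives
\begin{equation}\label{eq:split}
x_ix_i^\top\preceq(1+\tfrac\nu4)mm^\top+(1+\tfrac4\nu)y_iy_i^\top .
\end{equation}
Sum this with the weights $r_i/N'$, whose total is at most $\bar\alpha$. Then apply (c) and stability, and enlarge $C_1$.
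\end{proof}

\section{Algorithmic Result: Linear Convergence of Mirror Descent}\label{sec:md}

Let $q\ge2+\log_2d$ be an integer and $p=2q+1$. Note that $p\ge5$ and $d^{1/p}\le2$. By \eqref{eq:grad}, the gradient of $f_p(w)=\frac1p\ln\tr(A^p)$ has entries $x_i^\top Ux_i$, where $U=A^{p-1}/\tr(A^p)$.

In the variables $v=N'w$, the feasible set is the slice $\sum_iv_i=N'$ of the unit cube. Consider the mirror map $\sum_i\big(v_i\ln v_i+(1-v_i)\ln(1-v_i)\big)$. A mirror step subtracts a multiple of the gradient from the logits $\omega_i=\ln\frac{v_i}{1-v_i}$, and then adds a common number $\lambda$ that restores the sum. Algorithm~\ref{alg:md} does this, with $\sigma(x)=1/(1+e^{-x})$. It restores the sum only up to a tolerance $\xi$, so that $\lambda$ can be found by bisection. The small constant $\theta=\theta(\nu)$ is fixed in the proof.

\begin{algorithm}[ht]
\caption{Robust Mean Estimation via Binary-Entropy Mirror Descent}\label{alg:md}
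\begin{algorithmic}
\STATE {\bf Input:} points $X_1,\dots,X_N$ and parameters $\alpha,s,q,T$.
\STATE Set $\gamma=\theta\alpha/p$, $\xi=\theta^2\alpha/p$, and $\omega_i=\ln\frac{1-\alpha}{\alpha}$ for all $i$.
\FOR{$t=0$ {\bf to} $T-1$}
\STATE Let $v_i=\sigma(\omega_i)$, $w_t=v/\sum_iv_i$ and $A=\Sigma_{w_t}-sI$. If $A=0$, return $w_t$.
\STATE Draw $z\sim\NN(0,I)$. Let $u=A^qz/\norm{A^qz}$, $\rho_t=\max(\norm{Au},\alpha s)$ and $U=uu^\top/\rho_t$.
\STATE Let $a_i=\gamma\,(X_i-\mu_{w_t})^\top U(X_i-\mu_{w_t})$.
\STATE Find $\lambda\ge0$ with $N'\le\sum_i\sigma(\omega_i-a_i+\lambda)\le(1+\xi)N'$, and set $\omega_i\leftarrow\omega_i-a_i+\lambda$.
\ENDFOR
\STATE {\bf return} the iterate $w_t$ with the smallest $\rho_t$.
\end{algorithmic}
\end{algorithm}

Since all $a_i\ge0$, a suitable $\lambda$ exists in $[0,\max_ia_i]$ by continuity. Every iterate lies in $\Delta_{N,\alpha}$. The \emph{exact version} of the algorithm uses $U=A^{p-1}/\tr(A^p)$ and $\rho_t=h(w_t)$, and returns the current iterate if $\tr(A^p)\le0$.

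\begin{theorem}[Linear convergence]\label{thm:md}
There are constants $\theta,c,C,K$, depending only on $\nu$, such that the following holds for every $\kappa$-stable input and $0<\tau<1$. Let $t^\star$ be the first time at which $h(w_t)\le K\kappa$. With probability at least $1-\tau-T\sqrt d\,2^{-q}$,
\begin{equation}\label{eq:linear}
h(w_t)\le2\tau^{-1}\alpha^{-120/\nu}\,e^{-ct/p}\,h(w_0)\qquad\text{for all }t<\min(t^\star,T).
\end{equation}
On the same event, if $T\ge Cp\ln\frac{1+h(w_0)/\kappa}{\alpha\tau}$, the output $w$ satisfies $\norm{\mu_w-\mus}\le C\sqrt{\alpha\kappa}$. For the exact version, both conclusions hold deterministically with $\tau$ replaced by $1$.
\end{theorem}

We first explain the choice of mirror map. Subtracting $a_i$ removes variance, while adding $\lambda$ brings some of it back. Under the binary entropy, adding $\lambda$ raises $v_i$ by at most about $\lambda\min(v_i,1-v_i)$. The factor $v_i$ keeps suppressed outliers small. The factor $1-v_i$ confines the increase on the inliers to a light vector. Together they show that the excess variance grows by a factor of only $e^{O(\lambda)}$. A Bregman divergence then pays for this growth.

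Accordingly, we track two quantities:
\[
\Phi=\norm{A_+}_p,\qquad
\Psi=\frac1{\alpha N}\Big(\sum_{i\in G}\ln\frac1{v_i}+\sum_{i\in B}\ln\frac1{1-v_i}\Big)\ge0 .
\]
Up to scaling, $\Psi$ is the Bregman divergence between the indicator of $G$ and $v$.

Fix an iterate $w$ with $h=h(w)>K\kappa$, where $K\ge\max(C_1,200)$, and let $\beta=\kappa/h<1/K$. A superscript $+$ marks quantities at the next iterate. Define
\[
S=\sum_iv_i,\qquad v_i'=\sigma(\omega_i-a_i)\le v_i,\qquad M'=\sum_{i\in B}\frac{v_i'}Sx_ix_i^\top,
\]
\[
W=\frac{A^{p-1}}{\Phi^p}\succeq0,\qquad D=W\bullet(M-M')\ge0 .
\]
Thus $D$ measures the outlier variance that is removed before $\lambda$ is added. We will use the bounds
\begin{equation}\label{eq:basic}
h\le\Phi\le2h,\quad\ \norm M\le2h,\quad\ \frac1h\le\tr W\le\frac3h,\quad\ \frac12\le W\bullet A\le1,\quad\ \frac15\le W\bullet M\le2 .
\end{equation}
To verify them, note that $A\succeq-11\beta hI$ by Lemma~\ref{lem:struc}(b). Hence $h$ is the top eigenvalue of $A$, which gives the first bound. The second is immediate from Lemma~\ref{lem:struc}(b). The negative eigenvalues contribute at most $d(11\beta h)^p\le(22\beta)^p\Phi^p\le\Phi^p/2$ to $\norm A_p^p$, which gives the fourth. The third follows from $\Phi^p/h\le\tr(A^{p-1})\le d^{1/p}\norm A_p^{p-1}\le3\Phi^{p-1}$. Finally, Lemma~\ref{lem:struc}(b) gives $(W\bullet A-15\beta)/2\le W\bullet M\le W\bullet A+33\beta$.

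The theorem follows from three lemmas about this iterate.

\begin{lemma}[Descent step]\label{lem:descent}
$\Phi^+\le\Phi\exp\big((33\beta+5\theta^2-D)/p+20\lambda\big)$.
\end{lemma}

\begin{lemma}[Mirror step]\label{lem:mirror}
If $\theta^2\le\nu$, then
\[
\Psi^+-\Psi\le-\frac\nu2\lambda+\frac{(1-\alpha)\theta}p\Big(U\bullet(M-M')-\frac\nu4\,U\bullet M+C_1\kappa\tr U\Big).
\]
\end{lemma}

Let $\EE$ be the event that $\rho_t\ge h/2$, and let $\bar U=U\one_\EE$. In the exact version $\EE$ always holds.

\begin{lemma}[One power-method vector suffices]\label{lem:power}
We have $\Pr[\EE^c]\le\sqrt d\,2^{-q}$, and this bound does not require $h>K\kappa$. Moreover, $\tr\bar U\le6/h$ and $\E[\bar U\bullet M]\ge c_0:=1/4000$. Finally, there is $L=L(\nu)\ge12$ such that
\[
J:=\sum_{i\in B}w_i\big(x_i^\top\bar Ux_i-L\,x_i^\top Wx_i\big)_+\qquad\text{satisfies}\qquad\E[J]\le\nu c_0/8 .
\]
\end{lemma}

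The lemmas are proved in Sections~\ref{ssec:descent}--\ref{ssec:power}. We first deduce the theorems from them.

\begin{proof}[Proof of Theorem~\ref{thm:md}]
Let $V=\Phi\exp(40\Psi/\nu)$ and $\eta=40(1-\alpha)\theta/(\nu p)$. On $\EE$ we have $U\bullet(M-M')\le LD+J$, because $0\le(v_i-v_i')/S\le w_i$. When we combine Lemmas~\ref{lem:descent} and~\ref{lem:mirror}, the terms in $\lambda$ cancel. This leaves
\[
\one_\EE V^+\le V\exp\Big(\frac{33\beta+5\theta^2}p+6C_1\beta\eta+\Big(\eta L-\frac1p\Big)D-\eta\zeta\Big),
\qquad\zeta:=\frac\nu4\,\bar U\bullet M-J .
\]
Take $\theta\le\nu/(40L)$. Then $\eta L\le1/p$, so the term in $D$ can be dropped.

Since $0\le J\le\bar U\bullet M\le12$, we have $|\zeta|\le12$ and $|\eta\zeta|\le1$. By Lemma~\ref{lem:power}, $\E[\zeta]\ge\nu c_0/8$. Therefore $\E[e^{-\eta\zeta}]\le1-\eta\nu c_0/8+144\eta^2$. As $\eta\nu/8\ge3\theta/p$, we obtain
\[
\E[\one_\EE V^+]\le V\exp\big((-3c_0\theta+C\theta^2+C\beta)/p\big).
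\]
Choose $\theta$ small enough that $C\theta\le c_0$, and then $K$ large enough that $C/K\le c_0\theta$. With $c=c_0\theta$,
\begin{equation}\label{eq:contract}
\E[\one_\EE V^+]\le e^{-c/p}\,V .
\end{equation}

Initially $v_i=1-\alpha$, so $\Psi\le\ln(1/\alpha)+3/2\le3\ln(1/\alpha)$ and $V_0\le2\alpha^{-120/\nu}h(w_0)$. Let $\EE_j$ be the event $\EE$ at step $j$. By \eqref{eq:contract}, the process
\[
e^{ct/p}\,V_t\,\one\{t\le t^\star\}\prod_{j<t}\one_{\EE_j}
\]
is a nonnegative supermartingale. By the maximal inequality, it stays below $V_0/\tau$ with probability at least $1-\tau$. All the events $\EE_j$ hold except with probability $T\sqrt d\,2^{-q}$. Since $h(w_t)\le V_t$ for $t<t^\star$, this proves \eqref{eq:linear}. In the exact version, \eqref{eq:contract} is deterministic and we simply iterate it.

For the stated $T$, inequality \eqref{eq:linear} forces $t^\star<T$. The selected iterate then has $h(w)\le2\min_t\rho_t\le2\rho_{t^\star}\le2K\kappa$. By \eqref{eq:basic}, an early return can occur only when $h(w)\le K\kappa$. Lemma~\ref{lem:struc}(c) converts these bounds into the error bound.
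\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:gauss}, and Theorem~\ref{thm:md} with $\tau/4$ in place of $\tau$. We have $h(w_0)\le R^2+1=O(d+\log(1/\eps))$ and $\kappa\ge\alpha$, so $T=O(q\ell)$ iterations suffice. Taking $q$ to be a large enough multiple of $\ell$ makes $T\sqrt d\,2^{-q}\le\tau/4$.

A product of $A$ with a vector costs $O(Nd)$, and an iteration uses $q+1$ of them. Almost surely, $A=0$ exactly when $A^qz=0$, so $A$ is never formed. The function $\lambda\mapsto\sum_i\sigma(\omega_i-a_i+\lambda)$ is increasing and $N$-Lipschitz, and $\max_ia_i\le R^2$. Bisection therefore finds $\lambda$ in time $O(N\log(R^2/\xi))=O(N\ell)$.
\end{proof}

\subsection{Bounding the Change in the Objective}\label{ssec:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We first account for the removed outlier weight. Let $A'=P+M'$, so that $-11\kappa I\preceq A'\preceq A$. Let $e$ be a unit eigenvector of $A'$ with eigenvalue $b>0$. Since $p-1$ is even, Jensen's inequality gives $e^\top A^{p-1}e\ge(e^\top Ae)^{p-1}\ge b^{p-1}$. Multiplying by $b$ and summing over an eigenbasis gives
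\begin{equation}\label{eq:jensen}
\norm{A'_+}_p^p\le A^{p-1}\bullet A'_+ .
\end{equation}
Now $A'_+\preceq A'+11\kappa I$ and $A'=A-(M-M')$. By \eqref{eq:basic}, the right side of \eqref{eq:jensen} is at most $\Phi^p(1-D+33\beta)$. Hence
\[
\norm{A'_+}_p\le\Phi':=\Phi\,e^{(33\beta-D)/p}.
\]
Since $D\le2$ and $p\ge5$, we also have $\Phi'\ge h/2$.

Next we account for $\lambda$. For all $x$ and $\lambda\ge0$,
\[
\sigma(x+\lambda)\le e^\lambda\sigma(x),\qquad 1-\sigma(x+\lambda)\ge e^{-\lambda}(1-\sigma(x)).
\]
For outliers we use the first bound, which gives $v_i^+\le e^\lambda v_i'$. For inliers we use the second, which gives $v_i^+\le\sigma(\omega_i+\lambda)\le v_i+\lambda(1-v_i)$. Therefore
\[
\sum_i\frac{v_i^+}Sx_ix_i^\top\preceq sI+A'+(e^\lambda-1)M'+\frac\lambda S\sum_{i\in G}(1-v_i)x_ix_i^\top .
\]
As $S\ge N'$, the vector $(1-v_i)_{i\in G}$ is light. By Lemma~\ref{lem:struc}(d), the last term has norm at most $\lambda(\norm M+C_1\kappa)\le3\lambda h$. Also $\norm{M'}\le2h$. So the right side is at most $sI+A'+5(e^\lambda-1)hI$.

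A covariance matrix is at most the second moment about any center, so $\Sigma_{w^+}\preceq\sum_iw_i^+x_ix_i^\top$. Also $w_i^+\le(1+\xi)v_i^+/S$. It follows that
\[
A^+\preceq(1+\xi)\Big(A'_++\big(5(e^\lambda-1)h+\xi s\big)I\Big).
\]
Now use the monotonicity of eigenvalues, together with $\norm I_p\le2$, $\Phi'\ge h/2$ and $s/h\le1/\alpha$:
\[
\Phi^+\le(1+\xi)\,\Phi'\big(1+20(e^\lambda-1)+4\xi/\alpha\big)\le\Phi'\exp(20\lambda+5\xi/\alpha).
\]
The lemma follows because $\xi/\alpha=\theta^2/p$.
\end{proof}

\subsection{Bounding the Change in the Divergence}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
As a function of the logits,
\[
\alpha N\Psi=\sum_{i\in G}\ln(1+e^{-\omega_i})+\sum_{i\in B}\ln(1+e^{\omega_i})
\]
is convex, with gradient $v-\one_G$. Using the gradient at the new point,
\[
\alpha N(\Psi^+-\Psi)\le\sum_i\big(v_i^+-\one_G(i)\big)(\lambda-a_i)
=\lambda(S^+-|G|)-\sum_{i\in B}v_i^+a_i+\sum_{i\in G}(1-v_i^+)a_i .
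\]
We bound the three terms in turn. First, $|G|\ge N'+\nu\alpha N$, so $S^+-|G|\le\xi N-\nu\alpha N\le-\nu\alpha N/2$. Second, $v_i^+\ge v_i'$ and $S\ge N'$, so $\sum_Bv_i^+a_i\ge\gamma N'\,U\bullet M'$. Third, $(1-v_i^+)_{i\in G}$ is light and $U\succeq0$, so Lemma~\ref{lem:struc}(d) gives
\[
\sum_{i\in G}(1-v_i^+)a_i\le\gamma N'\big((1-\tfrac\nu4)\,U\bullet M+C_1\kappa\tr U\big).
\]
Divide by $\alpha N$ and use $\gamma N'/(\alpha N)=(1-\alpha)\theta/p$.
\end{proof}

\subsection{Estimating the Gradient From One Vector}\label{ssec:power}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
In the exact version, $U=W/(W\bullet A)$ satisfies $W\preceq U\preceq2W$. All the claims then follow from \eqref{eq:basic}, with $J=0$. Now consider the randomized version.

By Cauchy--Schwarz, the sequence $k\mapsto\norm{A^kz}$ is log-convex. Let $z_1$ be the component of $z$ along an eigenvector whose eigenvalue has modulus $h$. Then
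\[
\norm{Au}=\frac{\norm{A^{q+1}z}}{\norm{A^qz}}\ge\Big(\frac{\norm{A^qz}}{\norm z}\Big)^{1/q}\ge h\Big(\frac{|z_1|}{\norm z}\Big)^{1/q}.
\]
A coordinate of a uniformly random unit vector has modulus below $x$ with probability at most $x\sqrt d$. Thus $\Pr[\EE^c]\le\sqrt d\,2^{-q}\le1/4$. On $\EE$ we have $\tr U\le2/h$.

Let $Z=\tr(A^{p-1})$ and $Q=\norm{A^qz}^2/Z$. This is a convex combination of independent squared standard normals. For each $i$, we have $(x_i^\top A^qz)^2=g_i^2\,x_i^\top A^{p-1}x_i$ for a standard normal $g_i$. Hence
\begin{equation}\label{eq:score}
x_i^\top Ux_i=\frac{g_i^2}{Q\,\rho_t\tr W}\;x_i^\top Wx_i .
\end{equation}
The events $|g_i|\ge1/4$, $Q\le4$ and $\EE$ fail with probabilities at most $1/5$, $1/4$ and $1/4$. So they hold together with probability at least $3/10$. Since $\rho_t\le h$, the fraction in \eqref{eq:score} is then at least $1/192$. Summing over $B$ gives $\E[\bar U\bullet M]\ge W\bullet M/640\ge c_0$.

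It remains to bound $\E[J]$. For $t>0$ we have $\E[e^{-tQ}]\le(1+2t)^{-1/2}$. Markov's inequality with $t=1/(2x)$ gives $\Pr[Q<x]\le\sqrt{ex}$. On the event $Q<L^{-1/2}$ we use $J\le\bar U\bullet M\le12$. Otherwise, \eqref{eq:score} and \eqref{eq:basic} give $x_i^\top\bar Ux_i\le2\sqrt L\,g_i^2\,x_i^\top Wx_i$. Using $(x-L)_+\le x^4/L^3$, $\E[g_i^8]=105$ and $W\bullet M\le2$, we get
\[
\E[J]\le12\sqrt e\,L^{-1/4}+3360/L .
\]
This is at most $\nu c_0/8$ for a large enough $L=L(\nu)$.
\end{proof}

\section{Algorithmic Result: The Rate of Projected Gradient Descent}\label{sec:pgd}

Algorithm~\ref{alg:pgd} covers both updates of \cite{CDGS20}, with $s=1$. The sub-gradient method takes $Y=uu^\top$ for a $(1-\eps)$-approximate top eigenvector $u$. The softmax method takes $Y\propto\exp(\frac{\ln d}\eps\Sigma_w)$, which satisfies $Y\bullet\Sigma_w\ge\norm{\Sigma_w}-\eps$ \cite[Appendix~C]{CDGS20}.

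\begin{algorithm}[ht]
\caption{Projected (Sub-)Gradient Descent With a Constant Step Size}\label{alg:pgd}
\begin{algorithmic}
\STATE {\bf Input:} points $X_1,\dots,X_N$ of diameter at most $R$, and any $w_0\in\Delta_{N,\alpha}$.
\FOR{$t=0$ {\bf to} $T-1$}
\STATE Take any $Y\succeq0$ with $\tr Y=1$ and $Y\bullet\Sigma_{w_t}\ge(1-\alpha)\norm{\Sigma_{w_t}}-\alpha s$.
\STATE Let $g_i=(X_i-\mu_{w_t})^\top Y(X_i-\mu_{w_t})$.
\STATE Let $w_{t+1}$ be the Euclidean projection of $w_t-g/(N'R^2)$ onto $\Delta_{N,\alpha}$.
\ENDFOR
\STATE {\bf return} the iterate $w_t$, $t<T$, with the smallest $\norm{\Sigma_{w_t}}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pgd}
On a $\kappa$-stable input, the iterates and the output $w$ of Algorithm~\ref{alg:pgd} satisfy
\[
\frac1T\sum_{t<T}h(w_t)\le C\Big(\kappa+\frac{\alpha R^2}T\Big),\qquad
\norm{\mu_w-\mus}\le C\Big(\sqrt{\alpha\kappa}+\frac{\alpha R}{\sqrt T}\Big).
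\]
\end{theorem}

Theorem~\ref{thm:main-pgd} follows from this and Lemma~\ref{lem:gauss}, since $R^2=O(d+\log(1/\eps))$.

The usual Euclidean potential pays for the squared norm of the gradient, which scales as $R^4$. We instead track the total weight of the outliers, as analyses of filters do. The next lemma shows that the projection returns only part of the removed weight to them.

\begin{lemma}[Outlier weight decreases]\label{lem:mass}
Each step $w\to w^+$ satisfies $R^2(w_B-w_B^+)\ge\frac{\nu^2}8\,Y\bullet M-C\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
By Lemma~\ref{lem:struc}(b), either $h(w)\le11\kappa$ or $h(w)=\norm{\Sigma_w}-s$. In the second case,
\[
2\,Y\bullet M+5\kappa\ge Y\bullet A\ge(1-\alpha)h(w)-2\alpha s\ge\tfrac23h(w)-2\kappa .
\]
So $h(w)\le3\,Y\bullet M+11\kappa$ in both cases. Summing Lemma~\ref{lem:mass} over $t$ and using $0\le w_B\le3\alpha/2$ gives the first bound. By the same dichotomy, the output has $h(w)\le\max(11\kappa,\min_th(w_t))$. Lemma~\ref{lem:struc}(c) gives the second bound.
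\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $v=N'w$ and $a_i=g_i/R^2\in[0,1]$. The projection has the form $v_i^+=\clip(v_i-a_i+\lambda)$, where $\clip$ truncates to $[0,1]$. The sum of these values is at most $N'$ at $\lambda=0$ and at least $N'$ at $\lambda=1$, so we may take $\lambda\in[0,1]$. Put
\[
\Gamma=\sum_{i\in B}(v_i-v_i^+)=\sum_{i\in G}(v_i^+-v_i),\qquad F=\frac{N'}{R^2}\,Y\bullet M=\sum_{i\in B}v_ia_i .
\]
By \eqref{eq:split}, $a_i\le\bar a+b_i$, where $\bar a=(1+\frac\nu4)m^\top Ym/R^2$ and $b_i=(1+\frac4\nu)y_i^\top Yy_i/R^2$. Let $\lambda'=\lambda-\bar a\le1$. By stability and Lemma~\ref{lem:struc}(c), there is $E=CN'\kappa/R^2$ such that
\[
\sum_{i\in G}r_ib_i\le E\ \text{ for all light }r,\qquad\quad\bar a\,\alpha N\le(1-\tfrac\nu4)F+E .
\]

For an outlier, $v_i^+\le(v_i-a_i)_++\lambda\le v_i-v_ia_i+\lambda$. Summing over $B$,
\begin{equation}\label{eq:outliers}
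\Gamma\ge F-\lambda|B|\ge\tfrac\nu4F-E-\lambda'|B| .
\end{equation}
If $\lambda'\alpha N\le E$, this gives $\Gamma\ge\frac\nu4F-2E$.

Suppose instead that $\lambda'\alpha N>E$. Then $H=\{i\in G:b_i>\lambda'\}$ has fewer than $\alpha N$ elements. Otherwise a light $r$ supported on $H$ with total $\alpha N$ would have $\sum_ir_ib_i>E$. Now let $r_i=1-v_i$ for $i\in G$. This vector is light, and $\sum_Gr_i\ge\alpha N-|B|\ge\nu\alpha N$. For every inlier,
\[
v_i^+-v_i\ge\min(r_i,\lambda'-b_i)\ge r_i\lambda'-r_ib_i-\one_H(i)\,b_i .
\]
Outside $H$, this holds because the minimum of two numbers in $[0,1]$ is at least their product. Inside $H$, it holds because $\lambda'\ge r_i\lambda'$. Summing over $G$ gives $\Gamma\ge\nu\lambda'|B|-2E$. Adding $\nu$ times \eqref{eq:outliers} eliminates $\lambda'$:
\[
(1+\nu)\Gamma\ge\tfrac{\nu^2}4F-3E .
\]
In both cases $\Gamma\ge\frac{\nu^2}8F-3E$. Multiplying by $R^2/N'$ proves the lemma.
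\end{proof}

\section{Discussion}\label{sec:disc}

A first-order method with a constant step size, run on one non-convex objective, solves robust mean estimation in polylogarithmically many iterations. It does not need to know the stability parameter, and it never permanently discards a sample.

Several questions remain. Our contraction factor is $1-\Omega(1/\log(2d))$, and we do not know whether it can be made independent of $d$. The linear rate is proved up to the first visit to the statistical level, and we return the best iterate. We make no claim about later iterates. Finally, Theorem~\ref{thm:lower} uses the freedom to choose among approximate eigenvectors. It does not settle the complexity of the Euclidean method with exact or randomly computed eigenvectors, or with softmax gradients.

\appendix

\section{Missing Proof from Section~\ref{sec:prelims}}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
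Let $z_1,\dots,z_N$ be the clean samples minus $\mus$. By standard concentration bounds \cite{Ver18}, each of the following fails with probability at most $\tau/8$.
\begin{enumerate}
\item $\norm{\frac1N\sum_iz_i}\le\alpha$ and $\norm{\frac1N\sum_iz_iz_i^\top-I}\le\alpha$.
\item Every set $J$ of size $k=\lceil\alpha N\rceil$ has $\norm{\frac1N\sum_Jz_iz_i^\top}\le\kappa_0$, where $\alpha\le\kappa_0=O(\alpha\log(1/\alpha))$. Indeed, a $k\times d$ Gaussian matrix has norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$, and there are at most $(e/\alpha)^k$ such sets.
\item At most $\nu\alpha N$ indices have $\norm{z_i}>R_0$. This is a Chernoff bound, since $\Pr[\norm{z_i}>R_0]\le e^{-2d}\nu\alpha/2$.
\item In each coordinate, at most $N/10$ of the $z_i$ have modulus above $2$.
\end{enumerate}
By item 4 and $\eps<1/3$, the coordinate-wise median is within $2\sqrt d\le R_0$ of $\mus$. By item 3, preprocessing moves at most $\nu\alpha N$ clean points. Let $B$ be the set of indices changed by the adversary or by preprocessing. Then $|B|\le(\eps+\nu\alpha)N\le(1-\nu)\alpha N$.

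For a light $r$ and a unit vector $u$, the sum $\sum_ir_i(u^\top z_i)^2$ is at most the sum of the $k$ largest values $(u^\top z_i)^2$. So item 2 gives the third condition of Definition~\ref{def:stable}. It also gives $\norm{\frac1N\sum_Bz_iz_i^\top}\le\kappa_0$ and, by Cauchy--Schwarz, $\norm{\frac1N\sum_Bz_i}^2\le\alpha\kappa_0$. With item 1, these yield the first two conditions for $\kappa=4\kappa_0$.
\end{proof}

\section{A Matching Lower Bound for Projected Sub-Gradient Descent}\label{app:lower}

We hide outliers along $2T$ coordinate axes and let the method discover one axis per step. Spreading outliers over many directions is the familiar obstruction for filters that use one eigenvector at a time \cite{DHL19}. Here we must also control the projection, for arbitrary step sizes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\mus=0$, and recall that $\alpha=2\eps$. Let $k=2T$, $n=\lfloor\eps N/k\rfloor\ge\eps N/(4T)$, and $R_1^2=\min(d,T/(100\eps))\ge T$. The adversary replaces the first $kn$ samples by $n$ copies of $R_1e_j$ for each $j\le k$. We call these copies group $j$.

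At step $t$, let $u_t$ be a unit top eigenvector of the leading $(t+1)\times(t+1)$ block of $\Sigma_{w_t}$, chosen by a fixed measurable rule and padded with zeros. By induction, $w_t$ depends only on the first $t$ coordinates of the samples.

\emph{The weighted mean is short.} For any $w\in\Delta_{N,\alpha}$, the outliers contribute at most $2\eps R_1/k$ to each of $k$ coordinates of $\mu_w$. This vector has squared norm at most $\eps/50$. By the proof of Lemma~\ref{lem:gauss} with $\tau=e^{-d}$, the input is stable with $B$ the replaced samples. By Lemma~\ref{lem:struc}(a), the inliers contribute a vector of norm $O(\eps\sqrt{\log(1/\eps)})$. Hence $\norm{\mu_w}^2\le\eps/10$ for small $\eps$.

\emph{The vectors $u_t$ are allowed.} Fix $t\le T$ and write $w=w_t$. Split each inlier as $(X_i',X_i'')\in\R^t\times\R^{d-t}$. Given the first $t$ coordinates, the weights are fixed numbers in $[0,2/N]$ and the $X_i''$ are independent standard Gaussians. By Gaussian concentration and Bernstein's inequality over a net \cite{Ver18}, with probability $1-e^{-2d}$,
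\begin{equation}\label{eq:fresh}
\begin{gathered}
\Big\|\sum_Gw_iX_i''\Big\|\le C\sqrt{d/N},\qquad
\Big\|\sum_Gw_i(X_i''X_i''^{\top}-I)\Big\|\le C\sqrt{d/N},\\
\Big\|\sum_Gw_iX_i'X_i''^{\top}\Big\|\le C\sqrt d\,\Big\|\sum_Gw_i^2X_i'X_i'^{\top}\Big\|^{1/2}.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:struc}(a), the last bound is also $O(\sqrt{d/N})$. Since $N\ge Cd/\eps^2$, all three norms are at most $\eps/100$. We take a union bound over $t\le T$.

Groups $t+1,\dots,k$ vanish on the first $t$ coordinates, so they have equal weights. Therefore $\Sigma_{w_t}$ is within $\eps/5$, in spectral norm, of a block matrix
\[
\diag\big(Q,\ (w_G+b)I_{k-t},\ w_GI_{d-k}\big),\qquad Q\in\R^{t\times t},\quad b\ge0 .
\]
The top eigenvalue of this matrix is attained in its leading $(t+1)\times(t+1)$ block. Since $\norm{\Sigma_{w_t}}\ge w_G-\eps/5\ge1/2$, we get
\[
u_t^\top\Sigma_{w_t}u_t\ge\norm{\Sigma_{w_t}}-2\eps/5\ge(1-\eps)\norm{\Sigma_{w_t}} .
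\]

\emph{Undiscovered groups do not lose weight.} With $v=N'w_t$, a step has the form $v_i^+=\clip(v_i-\eta g_i+\lambda)$. Here $g_i=(u_t^\top(X_i-\mu_{w_t}))^2$, and $\eta$ is the rescaled step size, which we may assume is positive.

For a standard normal $Z$ and any real $x$, we have $\Pr[(Z-x)^2<10^{-3}]\le0.026$ and $\Pr[(Z-x)^2\ge1]\ge0.31$. Slabs have VC dimension $O(d)$. So with probability $1-e^{-d}$, simultaneously for all directions and centers, at most $N/20$ input points have $g_i<10^{-3}$ and at least $N/4$ have $g_i\ge1$.

Suppose that $\lambda\le10^{-3}\eta$. Then only points of the first kind can gain weight, and each gains at most $\min(1,\eta/2)$. Each point of the second kind loses at least $v_i\min(1,\eta/2)$, and these $v_i$ sum to at least $N/4-2\eps N>N/20$. This contradicts $\sum_iv_i^+=\sum_iv_i$. Hence $\lambda>10^{-3}\eta$.

A point in a group $j>t+1$ is orthogonal to $u_t$, so it has $g_i\le\norm{\mu_{w_t}}^2\le10^{-3}$. Its weight therefore does not decrease at step $t$.

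\emph{Conclusion.} At time $t\le T$, every point in groups $t+1,\dots,k$ still has weight at least $1/N$. There are at least $T$ such groups. Restricting $\mu_{w_t}$ to their coordinates and using \eqref{eq:fresh},
\[
\norm{\mu_{w_t}}\ge\sqrt T\,\frac{nR_1}N-\frac\eps{100}\ge\frac{\eps R_1}{5\sqrt T}\ge\frac1{50}\min\big(\eps\sqrt{d/T},\sqrt\eps\big).\qedhere
\]
\end{proof}

The preprocessing step does not remove this obstruction. If $N\le e^d$, then with probability $1-O(e^{-d})$ it leaves the instance unchanged.

\end{document}
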